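# Complexity of checking the subregularity of subdifferential mappings and the KL property of exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a rational polynomial of degree at most four, restricted to a product of lines, half-lines and three-dimensional second-order cones, this work determines how hard it is to decide three properties at a given rational critical point: the subregularity of the subdifferential, the KL property of exponent 1/2, and quadratic growth. The KL property is complete for the class $\forall\mathbb R$ of the universal theory of the reals, whereas subregularity and quadratic growth are complete for the next level $\forall\exists\mathbb R$. Subregularity stays $\forall\exists\mathbb R$-hard for cubics that satisfy the KL inequality globally, and it is $\Pi_2^p$-hard under sign constraints alone. Hence, unless $\forall\exists\mathbb R=\forall\mathbb R$, no polynomial-time reformulation within this class turns subregularity into the KL property. Under strict complementarity, in contrast, subregularity and quadratic growth can be decided with polynomially many arithmetic operations, even at nonisolated critical points.

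## 1 Introduction

For a proper lower semicontinuous function, the metric subregularity of the subdifferential at a critical point is a local error bound: the least norm of a subgradient controls the distance to the critical set. For convex functions it amounts to quadratic growth [3], and in the form used by Luo and Tseng [19] it underlies many proofs of linear convergence. It is automatic when the subdifferential is a polyhedral multifunction [23]. Beyond that case one mostly relies on sufficient conditions (see, e.g., [14]), although the stronger properties of metric regularity and strong subregularity have exact derivative criteria [10].

The Kurdyka–Łojasiewicz (KL) property of exponent 1/2 is the other standard route to linear convergence [4], and calculus rules have been developed to verify it [15, 18]. Li and Pong [18] derived it from the Luo–Tseng error bound and a separation of stationary values. Pan and Liu [21] proved that, for a uniformly prox-regular function continuous on its local minimum set, it is equivalent to subregularity on that set. They also remarked that subregularity is difficult to check. At local minimizers of $C^2$ functions, both properties are equivalent to quadratic growth and to the Morse–Bott condition [22] (see also [13]). Such results allow one property to be verified through another, and they raise two questions. How hard is each property to verify? Where the known equivalences stop, can subregularity still be converted efficiently into the KL property of some other function?

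We answer these questions for $f=g+\delta_K$, where $g$ is a rational polynomial of degree at most four and $K$ is a product of lines, half-lines and three-dimensional second-order cones. In Section 3.1 we give a test for subregularity and quadratic growth under strict complementarity that uses polynomially many arithmetic operations. In Section 3.2 we show that the KL property of exponent 1/2 is $\forall\mathbb R$-complete, and that one degenerate sign constraint suffices for hardness at a global minimizer. Section 3.3 contains the main result: subregularity and quadratic growth are $\forall\exists\mathbb R$-complete. The hardness extends to subregularity relative to the critical set and to the Luo–Tseng error bound. So, unless the hierarchy of the reals collapses, subregularity cannot be expressed by an efficiently constructible system having only the trivial solution.

The hardness of local optimality is well studied [1, 20], and second-level hardness is known for polynomial bilevel programs [7] and for the Hausdorff distance of semialgebraic sets [16, 26]. We know of no earlier classification of the three properties above. We use complete problems from [9, 25, 26, 27] and the standard replacement of infinitesimal or generic numbers by repeated squares [8, 17]. The new ingredients are a construction that encodes the two quantifiers at two different scales near one point, and a cubic potential whose subgradients reproduce the residual of a given system while the KL inequality holds automatically.

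## 2 Notations and preliminaries

Norms are Euclidean unless indicated, and $\mathbb B(x,\varepsilon)$ is a closed ball. For a closed convex set $C$, we write $\delta_C$, $N_C$ and $\Pi_C$ for its indicator function, normal cone and projection. Put
$$\mathbb L^d=\{(s,u)\in\mathbb R\times\mathbb R^{d-1}: s\ge\|u\|\}.$$
Constants in $O(\cdot)$ may depend on the instance, and the reductions never need to compute them.

### 2.1 Subregularity, KL property and quadratic growth

An *instance* consists of a rational polynomial $g$ of degree at most four, a product $K$ of copies of $\mathbb R$, $\mathbb R_+$ and $\mathbb L^3$, and a rational critical point $\bar x$ of
$$f=g+\delta_K .$$
Here $\partial f(x)=\nabla g(x)+N_K(x)$ for $x\in K$, the subdifferential is empty off $K$, and ${\rm crit}f=(\partial f)^{-1}(0)$. The cone $K$ is polyhedral when it has no factor $\mathbb L^3$.

**Definition 2.1.** An instance satisfies subregularity (SR), the KL property of exponent 1/2 (KL), or quadratic growth (QG) if, for some $c>0$, the corresponding inequality holds for all $x\in K$ near $\bar x$:
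$$\begin{aligned}
&\text{(SR)} && {\rm dist}(x,{\rm crit}f)\le c\,{\rm dist}(0,\partial f(x)),\\
&\text{(KL)} && f(x)-f(\bar x)\le c\,{\rm dist}^2(0,\partial f(x)),\\
&\text{(QG)} && {\rm dist}^2(x,{\rm crit}f)\le c\,(f(x)-f(\bar x)).
\end{aligned}$$

Since $f$ is continuous on $K$, these agree with the definitions in [21]. We call $\partial f$ subregular *relative to* ${\rm crit}f$ if (SR) holds at every critical point. With $r(x)=\Pi_K(x-\nabla g(x))-x$, the *Luo–Tseng error bound* requires that for each real $\zeta\ge\inf f$ there be $\varepsilon,c>0$ such that ${\rm dist}(x,{\rm crit}f)\le c\|r(x)\|$ whenever $f(x)\le\zeta$ and $\|r(x)\|<\varepsilon$.

The properties in Definition 2.1 are invariant under smooth local changes of variables. The map $(s,u)\mapsto(s+u,s-u)$ takes $\mathbb L^2$ onto $\mathbb R^2_+$, so our constructions may use $\mathbb L^2$ as a polyhedral factor.

**Remark 2.1.** Let $C$ be a cube or one of the cones $K$. Then $C$ is a finite union of smooth semialgebraic manifolds, and $N_C$ is orthogonal to each of them. By the semialgebraic Sard theorem [6], a polynomial $p$ therefore takes finitely many values on $\{x\in C:0\in\nabla p(x)+N_C(x)\}$. In particular, $f=f(\bar x)$ at all critical points near $\bar x$.

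The next lemma is essentially known; see [21, Theorems 3.2 and 3.3] and [11, Theorem 3.7].

**Lemma 2.1.** *(SR) implies (KL). The converse holds if $\bar x$ is a local minimizer.*

**Proof.** Let $x\in K$ be near $\bar x$, let $v\in\partial f(x)$, and let $x'$ be a nearest critical point. By Remark 2.1 and the convexity of $K$,
$$f(x)-f(\bar x)=f(x)-f(x')\le\langle v,x-x'\rangle+O(\|x-x'\|^2).$$
Under (SR) the right side is $O(\|v\|^2)$.

For the converse, take a ball $\mathbb B(\bar x,\varepsilon)$ on which (KL) holds and $f\ge f(\bar x)$. Put $\psi=\sqrt{f-f(\bar x)}$ and $\gamma=1/(3\sqrt c)$. Let $x'$ minimize $\psi+\gamma\|\cdot-x\|$ on $K\cap\mathbb B(\bar x,\varepsilon)$. Then $\gamma\|x'-x\|\le\psi(x)$, so $x'$ is interior to the ball when $x$ is near $\bar x$. If $\psi(x')>0$, optimality gives ${\rm dist}(0,\partial f(x'))\le2\gamma\psi(x')$, contradicting (KL). Thus $x'$ is a local minimizer of $f$, and $\|x'-x\|\le3c\,{\rm dist}(0,\partial f(x))$. $\Box$

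### 2.2 Complexity classes and small numbers

Let $\Phi$ denote a Boolean combination of polynomial equations and inequalities with integer coefficients and degrees written in unary. The classes $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce, in polynomial time on a Turing machine, to the truth of real sentences $\forall x\,\Phi(x)$ and $\forall x\,\exists y\,\Phi(x,y)$, respectively. They are real analogues of coNP and $\Pi_2^p$, and
$${\rm coNP}\subseteq\forall\mathbb R\subseteq\forall\exists\mathbb R\subseteq{\rm PSPACE},\qquad \Pi^p_2\subseteq\forall\exists\mathbb R .$$
When we restrict attention to minimizers, minimality is a promise and is not tested.

**Lemma 2.2.**

(i) ([25]) *Deciding that a system of integer quadratic equations has no solution in the closed unit ball is $\forall\mathbb R$-complete.*

(ii) ([9, 26]) *There is a constant $d_0$ such that deciding*
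$$\forall\alpha\in[0,1]^m\ \ \exists\beta\in[0,1]^n:\quad p(\alpha,\beta)>0 \tag{1}$$
*for integer polynomials $p$ of degree at most $d_0$ is $\forall\exists\mathbb R$-complete.*

(iii) ([27]) *Given a Boolean formula in conjunctive normal form, deciding whether every $a\in\{0,1\}^m$ extends to a satisfying assignment $(a,b)$ is $\Pi_2^p$-complete.*

Write $\epsilon_N=2^{-2^N}$. The equations $2t_0=1$ and $t_{j+1}=t_j^2$ force $t_N=\epsilon_N$. Their variables can be added to a quantifier block of either kind. Hence $\epsilon_N$ may be used as a constant in a formula, at a cost in length that is polynomial in $N$. The following standard fact is proved in the Appendix.

**Lemma 2.3.** *There is a polynomial $q$ with the following property. Let $X\subseteq\mathbb R^m$ be defined by a prenex formula of length $L$ with at most two quantifier blocks, and let $N\ge q(L)$.*

(i) *If $m=1$ and $X$ contains all sufficiently small positive numbers, then $\epsilon_N\in X$.*

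(ii) *If $X$ has empty interior, then $(\epsilon_N,\epsilon_{2N},\dots,\epsilon_{mN})\notin X$.*

### 2.3 Norm systems and regular pairs

A *norm system* is a nonempty finite list of equations
$$\|U_k(x)\|=\ell_k(x),$$
where $\ell_k$ and $U_k$ are rational affine maps and $U_k$ takes values in $\mathbb R$ or $\mathbb R^2$. It is *polyhedral* if every $U_k$ is scalar. Its *residual* is the Lipschitz function
$$E(x)=\sum_k\big|\,\|U_k(x)\|-\ell_k(x)\,\big| .$$
An affine inequality $\ell\ge0$ is the norm equation $|\ell|=\ell$. The equation $y=\ell^2$ is equivalent to
$$\|(2\ell,\,y-1)\|=y+1. \tag{2}$$
The squares of the two sides of (2) differ by $4(\ell^2-y)$. So, on bounded sets, $|y-\ell^2|$ is at most a constant times the residual of (2).

**Definition 2.2.** Consider two norm systems with residuals $E_1(a)$ and $E_2(a,b)$, together with an integer $\rho\ge1$. Put $V=E_1^{-1}(0)$ and $\Sigma(a)=\{b:E_2(a,b)=0\}$. These data form a *regular pair* if, for some $\kappa>0$:

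- (R0) $V\ne\emptyset$, and $\|a\|_\infty\le\rho$ for $a\in V$, and $\|b\|_\infty\le\rho$ for $a\in V$, $b\in\Sigma(a)$;
- (R1) ${\rm dist}(a,V)\le\kappa E_1(a)$ whenever $\|a\|_\infty\le\rho$;
- (R2) ${\rm dist}(b,\Sigma(a))\le\kappa E_2(a,b)$ whenever $a\in V$, $\Sigma(a)\ne\emptyset$ and $\|b\|_\infty\le\rho$.

The pair is *solvable* if $\Sigma(a)\neq\emptyset$ for every $a\in V$.

## 3 Complexity of subregularity and KL property of exponent 1/2

We begin with upper bounds that hold for all instances.

**Proposition 3.1.** *Deciding (KL) is in $\forall\mathbb R$. Deciding (SR) or (QG) is in $\forall\exists\mathbb R$.*

**Proof.** The relation $v\in\partial f(x)$ has the quantifier-free description
$$x\in K,\qquad \nabla g(x)-v\in K^*,\qquad\langle x,\nabla g(x)-v\rangle=0,$$
where $K^*$ is the dual cone. For $t>0$, let $x$ range over the points of $K$ with $\|x-\bar x\|^2\le t$, and consider the statements
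$$\begin{aligned}
&\forall x\ \forall v\in\partial f(x): && t\,(g(x)-g(\bar x))\le\|v\|^2,\\
&\forall x\ \forall v\in\partial f(x)\ \exists x'\in{\rm crit}f: && t\,\|x-x'\|^2\le\|v\|^2,\\
&\forall x\ \exists x'\in{\rm crit}f: && t\,\|x-x'\|^2\le g(x)-g(\bar x).
\end{aligned}$$
The properties (KL), (SR) and (QG) say that the respective statement holds for some $t>0$, and then it holds for all smaller $t>0$. By Lemma 2.3(i), it suffices to test $t=\epsilon_N$ for a polynomially bounded $N$. $\Box$

### 3.1 The case that $\bar x$ is strictly complementary

Strict complementarity means $-\nabla g(\bar x)\in{\rm ri}\,N_K(\bar x)$. It always holds when there are no constraints. The proof below combines reduction to the active manifold (compare [18, 29]), the Morse–Bott characterization [13, 22], and a zero test for an algebraic function. The use of Newton's method for such tests goes back to [2, 28], and a closely related identity test for algebraic power series appears in [5].

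**Theorem 3.1.** *Under strict complementarity, (SR) and (QG) can be decided with a number of arithmetic operations and comparisons on rational numbers that is polynomial in the input length. If $\bar x$ is also a local minimizer, the same holds for (KL).*

**Proof.** *Step 1: removal of the constraints.* Each factor $K_i$ of $K$ is of one of three types.

- (a) $\bar x_i\in{\rm int}K_i$. Let $\mathcal M_i$ be the whole space.
- (b) $K_i\neq\mathbb R$, $\bar x_i=0$ and $\nabla_ig(\bar x)\in{\rm int}K_i$. Let $\mathcal M_i=\{0\}$.
- (c) $K_i=\mathbb L^3$, $\bar x_i$ is a nonzero boundary point, and $\nabla_ig(\bar x)$ is a nonzero inward normal. Let $\mathcal M_i$ be the boundary.

Put $\mathcal M=\prod\mathcal M_i$, and let $x\in K$ be near $\bar x$. In type (b), $N_{K_i}(x_i)\subseteq x_i^\perp$ and $\langle\nabla_ig(x),x_i\rangle$ is at least a positive constant times $\|x_i\|$. In type (c), the normal cone is trivial off $\mathcal M_i$, and $g$ increases at a positive rate along inward normals. Hence, for some $\gamma>0$,
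$${\rm dist}(0,\partial f(x))\ge\gamma\ \text{ if }x\notin\mathcal M,\qquad g(x)\ge g(x')+\gamma\|x-x'\|,$$
where $x'$ is the nearest point of $\mathcal M$. If $x\in\mathcal M$, the normal component of $-\nabla g(x)$ lies in $N_K(x)$, so ${\rm dist}(0,\partial f(x))$ is the norm of the tangential component.

It follows that each of the three properties holds for $f$ exactly when it holds for $g|_{\mathcal M}$. In type (c), one of the maps $(s,t)\mapsto s(1+t^2,\pm(1-t^2),2t)$ is a chart of $\mathcal M_i$ around a rational preimage of $\bar x_i$. We may therefore assume that there are no constraints, that $\bar x=0$ and $g(0)=0$, and that $\deg g\le12$.

*Step 2: the reduced function.* After a rational linear change of variables, $x=(y,z)$ and $\nabla^2g(0)={\rm diag}(H,0)$ with $H$ invertible. If $z$ is absent, (SR) and (KL) hold, and (QG) holds exactly when $H\succ0$. Assume that $z\in\mathbb R^k$ with $k\ge1$. Let $y(z)$ be the analytic solution of $\nabla_yg(y,z)=0$ with $y(0)=0$, and put $\varphi(z)=g(y(z),z)$. Then $\varphi(z)=O(\|z\|^3)$, and the critical points of $g$ near $0$ are the points $(y(z),z)$ with $\nabla\varphi(z)=0$.

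Suppose that $\varphi\equiv0$. Then the whole graph of $y(\cdot)$ is critical and $\|y-y(z)\|=O(\|\nabla_yg(y,z)\|)$. So (SR) and (KL) hold, and (QG) holds exactly when $H\succ0$.

Otherwise, let $\varphi_d$ be the lowest nonzero homogeneous part of $\varphi$, so $d\ge3$, and choose $u$ with $\varphi_d(u)\ne0$. By Euler's identity, $\nabla\varphi_d\ne0$ near $u$. As $t\downarrow0$, the point $(y(tu),tu)$ therefore has distance at least a positive multiple of $t$ from the critical set. At this point
$$g=t^d\varphi_d(u)+O(t^{d+1}),\qquad\|\nabla g\|=O(t^{d-1}).$$
Thus (SR) and (QG) fail. At a local minimizer $\varphi_d(u)>0$, so (KL) fails too. It remains to decide whether $\varphi\equiv0$.

*Step 3: the zero test.* The map $T=H^{-1}\nabla_yg$ equals $y$ plus terms of degree at least two. From the coefficients, compute an integer $\Lambda\ge1$ of polynomial length that bounds $\|D^2T\|$ and $\|\nabla g\|$ on the unit ball. Put $\delta=1/(16\Lambda)$. For $\|y\|,\|z\|\le\delta$,
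$$\|D_yT(y,z)-I\|\le1/8,\qquad\|y-T(y,z)\|\le\delta/16 .$$
By the contraction principle, $T(\cdot,z)$ has a unique zero $y(z)$ in $\mathbb B(0,\delta)$. It satisfies $\|y(z)\|\le\delta/16$ and is analytic for $\|z\|<\delta$.

Apply Newton's method to $T(\cdot,z)$ from $y^0=0$. The errors $e_j=\|y^j-y(z)\|$ satisfy $e_{j+1}\le\Lambda e_j^2$ and $\Lambda e_0\le1/2$, and by induction the iterates stay in $\mathbb B(0,\delta/8)$. Hence
$$|g(y^j,z)-\varphi(z)|\le\Lambda e_j\le\epsilon_j. \tag{3}$$

The graph of $\varphi$ over $\|z\|<\delta$ has an existential definition of polynomial length. If $\varphi\not\equiv0$, its zero set has empty interior. Lemma 2.3(ii) gives a polynomially bounded $N$ such that $z^*=(\epsilon_N,\dots,\epsilon_{kN})$ satisfies $\|z^*\|<\delta$, and $\varphi(z^*)\ne0$ unless $\varphi\equiv0$. Lemma 2.3(i), applied to $\{t:t\le|\varphi(z^*)|\}$, gives a polynomially bounded $N'$ such that $|\varphi(z^*)|\ge\epsilon_{N'}$ unless $\varphi\equiv0$. Both $N$ and $N'$ are determined by the lengths of the formulas.

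Compute $z^*$ and $\epsilon_{N'}$ by repeated squaring, and perform $j=N'+2$ Newton steps. By (3), $\varphi\equiv0$ if and only if $|g(y^j,z^*)|<\epsilon_{N'}/2$. $\Box$

### 3.2 The case that $\bar x$ is a local minimizer

The next theorem shows that a single degenerate constraint makes the problem hard. It also shows that, without minimality, (KL) is hard even under strict complementarity.

**Theorem 3.2.** *Deciding (KL) is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard in each of the following cases:*

(i) *$K=\mathbb R_+\times\mathbb R^{n-1}$ and $\bar x$ is a global minimizer;*

(ii) *$K=\mathbb R^n$ and $g$ is cubic.*

*At local minimizers, deciding (SR) is also $\forall\mathbb R$-complete, and it is hard in case (i).*

**Proof.** By Proposition 3.1 and Lemma 2.1, only the hardness of (KL) needs proof.

Homogenize a system from Lemma 2.2(i) with a variable $u_0$, and add the equation $u_1^2+\dots+u_{m+1}^2=u_0^2$, where $u_{m+1}$ is new. This gives quadratic forms $Q_i$ with no common nonzero root exactly when the system has no solution in the unit ball. Apply Lemma 2.3(i) to the set of $t$ such that $\sum Q_i(u)^2\ge t\|u\|^4$ for all $u$. For a polynomially bounded $N\geq1$, the system has no solution in the ball if and only if the form
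$$P(z)=s^{2^N}\sum_iQ_i(u)^2-(s/2)^{2^N}\|u\|^4,\qquad z=(u,s),$$
is nonnegative.

By repeated squaring, $P$ is evaluated by polynomially many steps $y_j=G_j(z,y_1,\dots,y_{j-1})$ followed by an output $G_0(z,y)$, where all the $G_j$ are rational quadratic forms. Put $e_j=y_j-G_j$. The map $(z,y)\mapsto(z,e)$ is a triangular polynomial diffeomorphism fixing the origin. In the new coordinates $G_0$ becomes a function $W(z,e)$ with
$$W(z,0)=P(z),\qquad W(0)=0,\qquad\nabla W(0)=0 .$$
We define the instances in the variables $(z,y)$ and analyze them in the variables $(z,e)$. In both cases $\bar x=0$.

(i) Let $g=(\sigma-W)^2+\|e\|^2$, with a new variable $\sigma\ge0$. This is a quartic in $(\sigma,z,y)$, and the origin is a global minimizer. Write $\Delta=\sigma-W$.

Suppose that $P\ge0$, and let $v$ be a subgradient at a point near the origin. From $v_e=2e-2\Delta\nabla_eW$ we get $\|e\|\le\|v\|+o(1)|\Delta|$. If $\sigma>0$ or $\Delta\le0$, then $|v_\sigma|\ge2|\Delta|$. Otherwise
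$$0<\Delta=-W(z,e)\le W(z,0)-W(z,e)\le o(1)\|e\|.$$
In all cases $|\Delta|+\|e\|=O(\|v\|)$, which proves (KL).

Suppose that $P(z_0)<0$. At $(\sigma,z,e)=(0,tz_0,0)$ with $t>0$ we have $\Delta>0$, so there is a subgradient with $v_\sigma=0$. Its norm is $2\Delta\|\nabla W\|=o(\Delta)$ as $t\downarrow0$, while $f=\Delta^2$. So (KL) fails.

(ii) Let $g=\langle\lambda,e\rangle-W$, which is cubic in $(z,y,\lambda)$. Since $\nabla_\lambda g=e$, Taylor's formula gives
$$g=\langle\nabla_eg,e\rangle-P(z)+O(\|e\|^2)\le-P(z)+O(\|\nabla g\|^2).$$
Thus (KL) holds if $P\ge0$. If $P(z_0)<0$, take $z=tz_0$, $e=0$ and $\lambda=\nabla_eW(z,0)$. With $D=\deg P>2$, we get $g=t^D|P(z_0)|$ and $\|\nabla g\|=O(t^{D-1})$. So (KL) fails. $\Box$

**Remark 3.1.** Theorem 3.1 counts arithmetic operations, and its intermediate numbers can have exponentially many digits. A deterministic algorithm of polynomial bit complexity would derandomize polynomial identity testing.

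Indeed, that problem is equivalent to deciding whether an integer $n_0$, built from $1$ by a circuit with gates $+,-,\times$, is zero [2]. Represent $1$ as $z^2/z^2$ with $z$ scalar, and run the circuit on numerators and denominators without cancellation. Every step is a quadratic form, and the final numerator times $z$ is $P(z)=n_0z^D$. For the unconstrained quartic $W^2+\|e\|^2$, the reduced function $\varphi$ vanishes identically exactly when $n_0=0$.

### 3.3 The case that $\bar x$ is a general critical point

The reduction has three stages. The first converts the sentence (1) into a regular pair. The difficulty is that an error bound for $\{\beta:p(\alpha,\beta)\ge0\}$ cannot be uniform near a parameter $\alpha$ at which a new component of this set appears. We avoid such parameters by confining $\alpha$ to a small neighborhood of a finite set that contains a counterexample to (1) whenever one exists. The dimension count used for this is in the spirit of [12].

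**Proposition 3.2.** *From a sentence (1), one can compute in polynomial time a regular pair that is solvable if and only if the sentence is true. For the problem in Lemma 2.2(iii), the same holds with polyhedral systems.*

**Proof.** In the Boolean case, the first system is $|2a_i-1|=1$ for all $i$. The second consists of $|2b_j-1|=1$ for all $j$ and one affine inequality for each clause. Take $\rho=1$. The residuals are piecewise affine and $V$ is finite, so (R1) and (R2) follow from the polyhedral error bound [23] and compactness.

Now consider (1), and put $I=[0,1]^m$ and $J=[0,1]^n$. Call $\beta\in J$ *stationary for* $\alpha$ if $\nabla_\beta p(\alpha,\beta)\in N_J(\beta)$.

*Step 1: finitely many candidates.* Let $\Gamma$ be the set of $(\alpha,c)\in I\times\mathbb R^m$ for which there are points $\beta_0,\dots,\beta_m$, stationary for $\alpha$, and weights $\lambda_i\ge0$ with sum $1$, such that
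$$p(\alpha,\beta_0)=\dots=p(\alpha,\beta_m),\qquad c-\sum_i\lambda_i\nabla_\alpha p(\alpha,\beta_i)\in N_I(\alpha). \tag{4}$$
Write $\Gamma_c=\{\alpha:(\alpha,c)\in\Gamma\}$ and $p_c=p-\langle c,\alpha\rangle$. By the subdifferential formula for a maximum [24, Theorem 10.31] and Carathéodory's theorem, every minimizer of $\max_{\beta\in J}p_c(\cdot,\beta)$ over $I$ belongs to $\Gamma_c$.

We claim that $\dim\Gamma\le m$. Choose the $\beta_i$ and $\lambda_i$ as semialgebraic functions on $\Gamma$. Partition $\Gamma$ into finitely many $C^2$ manifolds on which these functions are $C^2$ and each of $\alpha,\beta_0,\dots,\beta_m$ stays in the relative interior of a fixed face of its cube. On such a manifold, let $\pi$ be the common value in (4). Normal vectors are orthogonal to faces, so $d\pi=\langle\nabla_\alpha p(\alpha,\beta_i),d\alpha\rangle$ for every $i$. Averaging with the weights $\lambda_i$ gives $d\pi=\langle c,d\alpha\rangle$. Hence the nondegenerate form $\sum_jdc_j\wedge d\alpha_j$ on $\mathbb R^{2m}$ vanishes on the tangent spaces, which therefore have dimension at most $m$. This proves the claim.

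It follows that the set of $c$ with infinite $\Gamma_c$ has empty interior. This set has a two-block definition of polynomial length, because the bounded set $\Gamma_c$ is infinite exactly when it contains distinct points arbitrarily close to each other. By Lemma 2.3(ii), $\Gamma_c$ is finite for
$$c=(\epsilon_N,\dots,\epsilon_{mN})$$
with $N$ polynomially bounded. By Lemma 2.3(i) and compactness, we may take $N$ so large that (1), if true, remains true with $p>m\epsilon_N$ in place of $p>0$. Since $0\le\langle c,\alpha\rangle\le m\epsilon_N$ on $I$, we obtain:

- if (1) is true, then $\min_I\max_Jp_c>0$;
- if (1) is false, then some $\alpha\in\Gamma_c$ has $\max_Jp_c(\alpha,\cdot)\le0$.

*Step 2: a regular level.* By Remark 2.1 and the finiteness of $\Gamma_c$, all small $\eta>0$ have the following properties.

- (a) $p_c(\alpha,\beta)\ne\eta$ whenever $\alpha\in\Gamma_c$ and $\beta$ is stationary for $\alpha$.
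- (b) If (1) is true, then $\min_I\max_Jp_c\ge\eta$.

Apply Lemma 2.3(i) to (a) and to the conclusion of (b). This lets us fix $\eta=\epsilon_{N'}$ with $N'$ polynomially bounded.

*Step 3: thickening.* Compute an integer $\Lambda$ that exceeds by at least $1$ the absolute values of all partial derivatives of $p$ on $I\times J$. For $|\nu|\le\Lambda$, the relation $\nu\in N_{[0,1]}(t)$ holds exactly when
$$\nu=\Lambda(\nu^+-\nu^-),\qquad\nu^+(1-t)=0,\qquad\nu^-t=0$$
for some $\nu^\pm\in[0,1]$. So the conditions defining $\Gamma_c$ become polynomial equations of bounded degree in a vector $\omega$, which contains $\alpha$ and ranges over a unit cube $I'$. Let $P(\omega)$ be the sum of the squares of these equations. Its zero set in $I'$ projects onto $\Gamma_c$. All small $\varepsilon>0$ have the following properties.

- (c) $0\notin\nabla P(\omega)+N_{I'}(\omega)$ whenever $\omega\in I'$ and $P(\omega)=\varepsilon$.
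- (d) $p_c(\alpha,\beta)\ne\eta$ whenever $\omega\in I'$, $P(\omega)\le\varepsilon$ and $\beta$ is stationary for $\alpha$.

Here (c) follows from Remark 2.1. For (d), the points $\omega\in I'$ that admit a stationary $\beta$ with $p_c=\eta$ form a compact set, and $P>0$ on this set by (a). By Lemma 2.3(i), we can fix $\varepsilon=\epsilon_{N''}$ with $N''$ polynomially bounded. Define
$$V_0=\{\omega\in I':P(\omega)-\varepsilon\le0\},\qquad\Sigma_0(\omega)=\{\beta\in J:\eta-p_c(\alpha,\beta)\le0\}.$$
The set $V_0$ is nonempty. By Step 1 and (b), the sentence (1) is true if and only if $\Sigma_0(\omega)\ne\emptyset$ for all $\omega\in V_0$. By (c), (d) and Lemma 1 of the Appendix, there is $\kappa_0$ such that
$${\rm dist}(\omega,V_0)\le\kappa_0(P(\omega)-\varepsilon)_+,\qquad{\rm dist}(\beta,\Sigma_0(\omega))\le\kappa_0(\eta-p_c(\alpha,\beta))_+ . \tag{5}$$
The first bound holds for $\omega\in I'$. The second holds for $\beta\in J$ and $\omega\in V_0$ with $\Sigma_0(\omega)\ne\emptyset$.

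*Step 4: norm systems.* Products can be computed by polarization, and the constants $c_i,\eta,\varepsilon$ by repeatedly squaring $1/2$. So $P-\varepsilon$ is evaluated by polynomially many steps $y_j=\ell_j^2$ and an affine output, where each $\ell_j$ is a rational affine function of $\omega$ and the earlier $y_i$. There is a similar program, with variables $y'$, for $\eta-p_c$. Both polynomials have bounded degree in their inputs and in the constants $c_i,\eta,\varepsilon\in(0,1)$. We can therefore compute an integer $\rho\ge1$ of polynomial length that bounds all intermediate values on the unit cubes.

The first system has variables $a=(\omega,y)$. It requires that $\omega\in I'$, that every step hold in the form (2), and that the output be nonpositive. The second system is defined in the same way for $b=(\beta,y')$, and it depends on $a$ only through $\alpha$. Then (R0) holds, and solvability is equivalent to (1).

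To check (R1), let $\|a\|_\infty\le\rho$. Project $\omega$ onto $I'$ and recompute the $y_j$ in order. By induction and the estimate after (2), every coordinate changes by $O(E_1(a))$. The new point thus satisfies $(P(\omega)-\varepsilon)_+=O(E_1(a))$. By (5), we can move $\omega$ into $V_0$ and recompute $y$ at a further cost $O(E_1(a))$. The same argument proves (R2), with constants that are uniform over $a\in V$. $\Box$

The second stage places the universal variables at scale $z$ and the existential variables at scale $z^2$. Given a regular pair, form the following norm system in $x=(A,z,B,A',z')$:

- (S1) the first system, with $a$ replaced by $A$ and all constant terms multiplied by $z$;
- (S2) the second system, with $(a,b)$ replaced by $(A',B)$ and all constant terms multiplied by $z'$;
- (S3) the affine inequalities $z\le1$, $z'\le1$, $\pm A_i\le\rho z$, $\pm A'_i\le\rho z'$ and $\pm B_j\le\rho z'$.

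Let $E$ be its residual. For $\xi=(A,z,B)$, put
$$M(\xi)=(A,z,B,zA,z^2),\qquad R(\xi)=E(M(\xi)).$$
At $\xi=(za,z,z^2b)$ with $z>0$, the contributions of (S1) and (S2) to $R$ are $zE_1(a)$ and $z^2E_2(a,b)$. So the zero set of $R$ is the compact set
$$Z=\{0\}\cup\{(za,z,z^2b):\ 0<z\le1,\ a\in V,\ b\in\Sigma(a)\}.$$
Moreover, (S3) gives
$$\|\xi\|\le\|M(\xi)\|=O(1+R(\xi)). \tag{6}$$

**Lemma 3.1.** *If the pair is solvable, then ${\rm dist}(\xi,Z)=O(R(\xi))$ on every bounded set. If instead $\Sigma(a)=\emptyset$ for some $a\in V$, then the points $\xi_z=(za,z,0)$, $0<z\le1$, satisfy $R(\xi_z)=O(z^2)$ and ${\rm dist}(\xi_z,Z)\ge\gamma z$ for some $\gamma>0$.*

**Proof.** Suppose that the pair is solvable, and put $\Delta=R(\xi)$. Since $R$ is Lipschitz on bounded sets, a move of length $O(\Delta)$ keeps $R=O(\Delta)$. We reach $Z$ by a bounded number of such moves.

By (S3), we can first clip $z$ to $[0,1]$ and the coordinates of $A$ to $[-\rho z,\rho z]$. If now $z=0$, then $A=0$ and $B=O(\Delta)$, and we move to the origin. Otherwise $zE_1(A/z)=O(\Delta)$, so (R1) lets us move $A$ to $za$ with $a\in V$. Next, by (S3), we clip the coordinates of $B$ to $[-\rho z^2,\rho z^2]$. Then $z^2E_2(a,B/z^2)=O(\Delta)$, so (R2) lets us move $B$ to $z^2b$ with $b\in\Sigma(a)$.

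In the second case, $R(\xi_z)=z^2E_2(a,0)$. The set $V'=\{a'\in V:\Sigma(a')\ne\emptyset\}$ is compact and does not contain $a$. So $(a,1)$ has a positive distance $\gamma$ from the closed cone $\{0\}\cup\mathbb R_+(V'\times\{1\})$. This cone contains the projection of $Z$ to the variables $(A,z)$, which gives the lower bound. $\Box$

The third stage realizes $R$ as the size of a subgradient. By Lemma 2.1 and Proposition 3.1, we should not expect to do this at a minimizer. The model is instead the function $\frac12\tau|\tau|+\tau z^2$. Its derivative in $\tau$ is $|\tau|+z^2$, so it satisfies the KL inequality, while its gradient is not subregular at the origin.

**Proposition 3.3.** *Let $E$ be the residual of a norm system, let $M$ be a rational polynomial map of degree at most two, and put $R=E\circ M$. One can compute in polynomial time a function $f=g+\delta_K$ of variables $w=(\xi,x,\lambda,\tau,y)$, with $\deg g\le3$ and with $K$ polyhedral if the system is, that has the following properties. There are a constant $C$ and a Lipschitz map $Y$ such that, for $\iota(\xi)=(\xi,M(\xi),0,0,Y(M(\xi),0))$,*
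$${\rm dist}(0,\partial f(\iota(\xi)))\le R(\xi)\quad\text{for all }\xi, \tag{7}$$
*and, for all $w\in K$ and $v\in\partial f(w)$,*
$$\|w-\iota(\xi)\|+R(\xi)\le C\|v\|,\qquad|f(w)|\le C\|v\|^2. \tag{8}$$
*In particular, ${\rm crit}f=\iota(R^{-1}(0))$.*

**Proof.** For $\mathbb L=\mathbb L^2$ or $\mathbb L^3$ and $h=(s,u)$, put $\theta(h)=\|\Pi_{\mathbb L}h\|^2-\frac12\|h\|^2$. This function has a Lipschitz gradient. The formula for the projection onto $\mathbb L$ gives
$$\theta(s,u)=\tfrac14\sum_\pm(s\pm\|u\|)\,\big|s\pm\|u\|\big|,\qquad\partial_s\theta(s,u)=\max(|s|,\|u\|),\qquad\theta(0,u)=0 .$$
By Moreau's decomposition,
$$\pm\theta(h)={\rm dist}^2(\mp h,\mathbb L)-\tfrac12\|h\|^2. \tag{9}$$

With $\ell_k=\ell_k(x)$ and $U_k=U_k(x)$, define
$$F(x,\tau)=\sum_k\big[2\theta(\ell_k+\tau,U_k)-2\theta(\ell_k,U_k)-\theta(\tau,U_k)+4\theta(\tau,0)-\tau\ell_k\big].$$
The derivative in $\tau$ of the $k$th summand is
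$$2\max(|\ell_k+\tau|,\|U_k\|)-\max(|\tau|,\|U_k\|)+4|\tau|-\ell_k .$$
At $\tau=0$ it equals $|\,\|U_k\|-\ell_k|$ if $\ell_k\ge0$, and it lies between that number and three times that number if $\ell_k<0$. For general $\tau$, it exceeds its value at $0$ by an amount between $|\tau|$ and $6|\tau|$. Also $F(x,0)=0$, and $\nabla F$ is Lipschitz. Therefore, globally,
$$\partial_\tau F\ge E(x)+|\tau|,\qquad\|\nabla_xF\|=O(|\tau|),\qquad|F|=O\big(|\tau|(E(x)+|\tau|)\big),$$
and $\partial_\tau F(x,0)\le3E(x)$. We replace $F$ by $F/3$, so that
$$3\,\partial_\tau F\ge E(x)+|\tau|,\qquad 0\le\partial_\tau F(x,0)\le E(x), \tag{10}$$
while the two $O$-estimates are unchanged.

By (9), we can write
$$F=Q+\sum_j\gamma_j\,{\rm dist}^2(T_j(x,\tau),K_j).$$
Here $Q$ is quadratic, the $T_j$ are affine, $\gamma_j>0$, all data are rational, and $K_j\in\{\mathbb L^2,\mathbb L^3\}$. Only $\mathbb L^2$ occurs for a polyhedral system. Define
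$$G(x,\tau,y)=Q(x,\tau)+\sum_j\gamma_j\|y_j-T_j(x,\tau)\|^2,\qquad g(w)=G(x,\tau,y)+\langle\lambda,x-M(\xi)\rangle .$$
Let $K$ impose $y_j\in K_j$ and leave the other variables free. Put $Y_j=\Pi_{K_j}\circ T_j$. At $y=Y(x,\tau)$ we have $G=F$ and $\nabla_{(x,\tau)}G=\nabla F$. So at $\iota(\xi)$ there is a subgradient whose only possibly nonzero component is $v_\tau=\partial_\tau F(M(\xi),0)$. With (10), this proves (7).

Now let $v\in\partial f(w)$. The function $G$ is strongly convex in $y$, and $Y=Y(x,\tau)$ minimizes it over $\prod K_j$. Hence
$$\|y-Y\|=O(\|v\|),\qquad0\le G-F\le\langle v_y,y-Y\rangle=O(\|v\|^2).$$
Since $\nabla G$ is affine, it follows that
$$v_\tau=\partial_\tau F+O(\|v\|),\qquad v_x=\nabla_xF+\lambda+O(\|v\|),\qquad v_\lambda=x-M(\xi).$$
The first relation and (10) give $E(x)+|\tau|=O(\|v\|)$. The second then gives $\lambda=O(\|v\|)$. The third, together with the Lipschitz continuity of $E$ and $Y$, completes the first bound in (8). Finally, each term of
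$$f(w)=F+(G-F)+\langle\lambda,v_\lambda\rangle$$
is $O(\|v\|^2)$, which gives the second bound. All the constants are global. $\Box$

Combining the three stages yields the main result.

**Theorem 3.3.**

(i) *Deciding (SR) is $\forall\exists\mathbb R$-complete. Hardness holds for instances in which $g$ is cubic, ${\rm crit}f$ is compact, and for some $C$*
$$|f(w)-f(\bar x)|\le C\,{\rm dist}^2(0,\partial f(w))\qquad\text{for all }w\in K.$$
*On the same instances, it is $\forall\exists\mathbb R$-hard to decide subregularity relative to ${\rm crit}f$, and to decide the Luo–Tseng error bound.*

(ii) *Deciding (QG) is $\forall\exists\mathbb R$-complete. Hardness holds when $\bar x$ is a global minimizer.*

(iii) *If $K$ is required to be polyhedral, the problems in (i) and (ii) are $\Pi_2^p$-hard under the same restrictions.*

**Proof.** The upper bounds are in Proposition 3.1. For hardness, take the regular pair from Proposition 3.2 and form $E$, $M$, $R$ and $Z$ as above. Write $h_k=(\ell_k,U_k)$ for the data of (S1)–(S3). Both constructions below turn polyhedral systems into polyhedral cones, so they also prove (iii).

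(i) Take $f$ from Proposition 3.3 and put $\bar x=\iota(0)$. The vectors $h_k(0)$ vanish except for the scalar constraints $z\le1$ and $z'\le1$. Projection onto $\mathbb L^2$ preserves rationality, so $\bar x$ is rational. The critical set $\iota(Z)$ is compact, and (8) gives $f(\bar x)=0$ and the global KL inequality.

Suppose that the pair is not solvable. By Lemma 3.1 and (7), the points $\iota(\xi_z)$ tend to $\bar x$ as $z\downarrow0$ and satisfy
$${\rm dist}(\iota(\xi_z),{\rm crit}f)\ge\gamma z,\qquad{\rm dist}(0,\partial f(\iota(\xi_z)))=O(z^2).$$
So (SR) fails. The Luo–Tseng error bound fails as well, since nonexpansiveness of $\Pi_K$ gives $\|r(w)\|\le{\rm dist}(0,\partial f(w))$ for $w\in K$.

Suppose that the pair is solvable. The map $\iota$ is Lipschitz on bounded sets. By Lemma 3.1, (6) and (8), for $v\in\partial f(w)$ we have
$${\rm dist}(w,{\rm crit}f)=O(\|v\|)\ \text{ for bounded }w,\qquad\|w\|=O(1+\|v\|)\ \text{ globally}. \tag{11}$$
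These estimates survive the linear change that replaces $\mathbb L^2$ by $\mathbb R_+^2$. The first gives subregularity at every critical point.

For the Luo–Tseng bound, let $\|r(w)\|\le1$ and put $w^+=w+r(w)$. Then
$$v=\nabla g(w^+)-\nabla g(w)-r(w)\in\partial f(w^+).$$
As $g$ is cubic, $\|v\|=O((1+\|w^+\|)\|r(w)\|)$. When $\|r(w)\|$ is below a fixed threshold, the second estimate in (11) confines $w^+$ to a fixed bounded set. The first then gives ${\rm dist}(w,{\rm crit}f)=O(\|r(w)\|)$.

(ii) For each $k$, introduce $y_k=(s_k,u_k)$ in the second-order cone of the same dimension as $h_k$. Leave $\xi$ free, and put
$$g(\xi,y)=\sum_k\Big[\|y_k-h_k(M(\xi))\|^2+s_k^2-\|u_k\|^2\Big],\qquad\bar x=(0,h(0)).$$
On the cone, $s_k^2-\|u_k\|^2\ge(s_k-\|u_k\|)^2$. So the quartic $g$ is nonnegative on $K$, and
$$R(\xi)+\|y-h(M(\xi))\|=O\big(\sqrt{g(\xi,y)}\big)\quad\text{on }K .$$
Its zero set in $K$ is $\{(\xi,h(M(\xi))):\xi\in Z\}$. This set contains $\bar x$, and by Remark 2.1 it coincides with ${\rm crit}f$ near $\bar x$. If the pair is solvable, Lemma 3.1 therefore gives (QG).

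Otherwise, take $\xi=\xi_z$. The equations of (S1) and (S3) hold at $M(\xi_z)$, and for them we set $y_k=h_k(M(\xi_z))$. For those of (S2) we have $h_k(M(\xi_z))=O(z^2)$, and we set $y_k=0$. These points lie in $K$ and tend to $\bar x$. They have $g=O(z^4)$, while for small $z$ their distance from ${\rm crit}f$ is at least $\gamma z$. So (QG) fails. $\Box$

**Remark 3.2.** For polyhedral $K$, degree three is the least degree at which (SR) can be hard, because (SR) always holds when $g$ is quadratic [23].

The table collects Theorems 3.1–3.3. "Polynomial" refers to the number of arithmetic operations.

| Reference point | (SR) | (KL) | (QG) |
|---|---|---|---|
| strictly complementary local minimizer | polynomial | polynomial | polynomial |
| strictly complementary critical point | polynomial | $\forall\mathbb R$-complete | polynomial |
| local minimizer | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | $\forall\exists\mathbb R$-complete |
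| critical point | $\forall\exists\mathbb R$-complete | $\forall\mathbb R$-complete | $\forall\exists\mathbb R$-complete |

## 4 Application of main result

For polyhedral $K$, the derivative criteria for strong subregularity and metric regularity [10] say that an explicit system has only the zero solution. Theorem 3.3 is an obstruction to a criterion of this form for subregularity.

**Corollary 4.1.** *Unless $\forall\exists\mathbb R=\forall\mathbb R$, no polynomial-time algorithm converts every instance into either of the following:*

(i) *a Boolean combination of rational polynomial equations and inequalities that has no nonzero real solution exactly when (SR) holds;*

(ii) *another instance that satisfies (KL) exactly when the given one satisfies (SR).*

*The same is true with (QG) in place of (SR). For inputs with polyhedral $K$, these conclusions hold unless $\Pi_2^p\subseteq\forall\mathbb R$.*

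**Proof.** Either conversion would place the problem in $\forall\mathbb R$, directly in case (i) and by Proposition 3.1 in case (ii). Now apply Theorem 3.3. $\Box$

We close with three classes of functions outside the form $g+\delta_K$.

**Example 4.1** (zero-norm constraints). Let $C=\{x:\|x\|_0\le k\}$, or its intersection with $\mathbb R^n_+$. Let $\bar x$ be a rational critical point of $g+\delta_C$ with $\|\bar x\|_0=k$. Pan and Liu [21] verified the KL property of exponent 1/2 at such points when $g$ is a quadratic form. Near $\bar x$, the set $C$ is a coordinate subspace. So the test of Theorem 3.1 decides subregularity there for every rational $g$ of degree at most four, and at local minimizers it also decides the KL property of exponent 1/2.

**Example 4.2** ($\ell_1$ regularization). Subregularity at a critical point is $\Pi_2^p$-hard to decide for a cubic plus $\|x\|_1$. To see this, take a cubic instance from Theorem 3.3(iii). Translate the free variables so that they are positive at $\bar x$, and scale $g$ so that $\|\nabla g(\bar x)\|<1$. Put
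$$f_1(x)=g(x)-\sum_ix_i+\|x\|_1 .$$
Near $\bar x$, the number ${\rm dist}(0,\partial f_1(x))$ equals ${\rm dist}(0,\partial f(x))$ if $x\ge0$, and it is at least $1$ otherwise. So $\partial f_1$ is subregular at $\bar x$ exactly when $\partial f$ is.

**Example 4.3** (convex functions). For a rational matrix $B$, consider the finite convex function
$$f(x,t)=\sum_i(|x_i|-t)_+^2+(\|Bx\|-t)_+^4 .$$
The three properties are equivalent at its minimizer $0$ by [21, Theorem 3.1]. If $\|Bx\|\le1$ on $[-1,1]^n$, the minimum set is the cone $\{\|x\|_\infty\le t\}$, and the first sum gives quadratic growth. Otherwise some ray of that cone lies outside the minimum set, which is a closed cone. Along this ray $f$ grows quartically, so quadratic growth fails.

Given a graph and an integer $k\ge1$, choose a rational $\mu>0$ with $4(k-1)\le\mu^2<4k$. Let $Bx$ have an entry $(x_i-x_j)/\mu$ for each edge $ij$. Then the properties hold exactly when the graph has no cut with at least $k$ edges. Deciding them is therefore coNP-hard for this convex family.

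## 5 Conclusions

For polynomials of degree at most four over products of lines, half-lines and three-dimensional second-order cones, we have shown that the KL property of exponent 1/2 is $\forall\mathbb R$-complete, while subregularity and quadratic growth are $\forall\exists\mathbb R$-complete. The known equivalence at local minimizers thus lowers the complexity of subregularity by one level, and it has no polynomial-time analogue at general critical points unless the two classes coincide. Under strict complementarity, polynomially many arithmetic operations decide subregularity. Two questions are left open: the exact class of subregularity for polyhedral cones, where we prove hardness for both $\Pi_2^p$ and $\forall\mathbb R$, and the bit complexity of the strictly complementary case.

## References

[1] A. A. Ahmadi and J. Zhang, Complexity aspects of local minima and related notions, *Adv. Math.* 397 (2022).

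[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, On the complexity of numerical analysis, *SIAM J. Comput.* 38 (2009).

[3] F. J. Aragón Artacho and M. H. Geoffroy, Characterization of metric regularity of subdifferentials, *J. Convex Anal.* 15 (2008).

[4] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems, *Math. Oper. Res.* 35 (2010).

[5] N. Balaji, L. Clemente, K. Nosan, M. Shirmohammadi and J. Worrell, Multiplicity problems on algebraic series and context-free grammars, *Proc. LICS* (2023).

[6] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[7] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[8] P. Bürgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, *Found. Comput. Math.* 9 (2009).

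[9] J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine and J. Worrell, On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets, *Proc. MFCS* (2021).

[10] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.

[11] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria, arXiv:1610.03446.

[12] D. Drusvyatskiy and A. S. Lewis, Semi-algebraic functions have small subdifferentials, *Math. Program.* 140 (2013).

[13] P. M. N. Feehan, On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half, *Calc. Var. Partial Differential Equations* 59 (2020).

[14] H. Gfrerer, On directional metric subregularity and second-order optimality conditions for a class of nonsmooth mathematical programs, *SIAM J. Optim.* 23 (2013).

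[15] C. Josz and W. Ouyang, Computing Kurdyka–Łojasiewicz exponents via composition and symmetry, arXiv:2602.22553.

[16] P. Jungeblut, L. Kleist and T. Miltzow, The complexity of the Hausdorff distance, *Discrete Comput. Geom.* 71 (2024).

[17] P. Koiran, The real dimension problem is ${\rm NP}_{\mathbb R}$-complete, *J. Complexity* 15 (1999).

[18] G. Li and T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.* 18 (2018).

[19] Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993).

[20] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.* 39 (1987).

[21] S. Pan and Y. Liu, Subregularity of subdifferential mappings relative to the critical set and KL property of exponent 1/2, arXiv:1812.00558.

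[22] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[23] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Program. Study* 14 (1981).

[24] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[25] M. Schaefer, Realizability of graphs and linkages, in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[26] M. Schaefer and D. Štefankovič, Beyond the existential theory of the reals, *Theory Comput. Syst.* 68 (2024).

[27] L. J. Stockmeyer, The polynomial-time hierarchy, *Theoret. Comput. Sci.* 3 (1976).

[28] P. Tiwari, A problem that is easier to solve on the unit-cost algebraic RAM, *J. Complexity* 8 (1992).

[29] H. Wu, C.-p. Lee and Y. Xie, Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness, arXiv:2605.02754.

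## Appendix

**Proof of Lemma 2.3.** Quantifier elimination with a fixed number of blocks [6, Theorem 14.16] gives a polynomial $q_0$ with the following property. The set $X$ has a quantifier-free description by integer polynomials of degree at most $D=2^{q_0(L)}$, with coefficients of absolute value at most $2^D$. Take $q=q_0+1$ and put $B=2^N$, so that $B\ge D+1$.

By Cauchy's bound, a nonzero univariate integer polynomial with such coefficients has no root in $(0,(1+2^D)^{-1})$, whatever its degree. This interval contains $\epsilon_N=2^{-B}$, which proves (i).

For (ii), substitute $(t,t^B,\dots,t^{B^{m-1}})$ into a nonzero polynomial of the description. Since $B>D$, distinct monomials remain distinct. The result is a nonzero polynomial with the same coefficients, so it does not vanish at $t=\epsilon_N$. Hence membership in $X$ is constant near $(\epsilon_N,\dots,\epsilon_{mN})$. As $X$ has empty interior, this point is not in $X$. $\Box$

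**Lemma 1.** *Let $T$ be compact, let $J$ be a cube, and let $\phi(t,b)$ be a polynomial. Suppose that $0\notin\nabla_b\phi(t,b)+N_J(b)$ whenever $(t,b)\in T\times J$ and $\phi(t,b)=0$. Put $S(t)=\{b\in J:\phi(t,b)\le0\}$. Then there is $\kappa$ such that*
$${\rm dist}(b,S(t))\le\kappa\,\phi(t,b)_+$$
*for all $b\in J$ and all $t\in T$ with $S(t)\ne\emptyset$.*

**Proof.** By compactness and the closedness of the graph of $N_J$, there is $\gamma>0$ such that
$${\rm dist}\big(0,\nabla_b\phi(t,b)+N_J(b)\big)>\gamma\quad\text{whenever }(t,b)\in T\times J\text{ and }0\le\phi(t,b)\le\gamma .$$
Suppose that $0<\phi(t,b)\le\gamma$, and let $b'$ minimize $\phi(t,\cdot)_++\gamma\|\cdot-b\|$ on $J$. Then
$$\phi(t,b')_++\gamma\|b'-b\|\le\phi(t,b).$$
If $\phi(t,b')>0$, the optimality condition at $b'$ contradicts the choice of $\gamma$. So $b'\in S(t)$ and ${\rm dist}(b,S(t))\le\phi(t,b)/\gamma$.

If $\phi(t,b)>\gamma$ and $S(t)\ne\emptyset$, then ${\rm dist}(b,S(t))\le{\rm diam}\,J\le\phi(t,b)\,{\rm diam}(J)/\gamma$. $\Box$
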